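# Inherited Samples Are Enough: A Population Threshold for Elitism on Stochastic Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LUCIE selection method resamples individuals until confidence intervals separate them, and lets survivors keep their samples across generations. We ask what the second mechanism achieves alone. We study the $(\mu+\lambda)$ evolutionary algorithm that evaluates each individual once per generation and ranks individuals by their lifetime average. Under Gaussian noise of standard deviation $\sigma$, we prove that a ratio $\mu/\lambda$ of order $\sigma$, up to a logarithm, restores fitness-level runtime bounds for every integer-valued function and every mutation operator. The requirement is linear in $\sigma$, although comparing two individuals takes order $\sigma^2$ samples. Without inheritance, the $(\mu+1)$ EA is known to fail under large noise for every polynomial $\mu$. We also prove that the linear requirement is necessary on OneMax, up to logarithmic factors, for mutation that never returns a copy.

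**KEYWORDS:** Evolutionary Algorithm, Stochastic Fitness, Accumulative Sampling, Runtime Analysis

## 1 INTRODUCTION

An elitist Evolutionary Algorithm (EA) facing noise must keep its best individuals without knowing which they are. LUCIE, introduced by Lecarpentier, Templier, Rachelson and Wilson [9], combines two remedies. It resamples ambiguous individuals until confidence intervals isolate the elite, and it lets elites inherit their samples from earlier generations.

Its guarantees on OneMax and LeadingOnes come from the first remedy. Its experiments on these problems, however, cap a generation at 120 evaluations while $\sigma$ goes up to 30, where resolving one unit of fitness takes on the order of 900 samples. This suggests a question: *is inheritance alone enough for elitism, and how large must the population be?*

We remove the intervals, the sampling strategy and the stopping rule, and call what remains Lifetime Averaging Elitism (LAE). There is reason to doubt that it works. A newborn with one lucky sample outranks every well-measured elite, and it may take order $\sigma^2$ generations to be exposed.

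We show that LAE works once $\mu/\lambda$ is about $\sigma$. Informally, an inferior newborn stays overrated for $u\le\sigma^2$ consecutive generations with probability about $u^{-1/2}$, so it should occupy a slot for about $\sigma$ generations on average. This is not a proof, because an exposed individual is removed only if it is among the worst, and its average may recover in the meantime. Our main tool is an inequality that holds whichever individuals are removed.

Section 2 reviews earlier work and Section 3 defines LAE. Section 4 states the upper bounds, their consequences for OneMax and LeadingOnes, and the lower bound. Section 5 concludes, and the Appendix contains the proofs.

## 2 BACKGROUND & RELATED WORK

### 2.1 Stochastic objective functions

We maximize a function $f$ with values in $\{0,\dots,m\}$ and maximum $m\ge1$. Evaluating $x$ returns $f(x)+\sigma Z$, where $\sigma\ge1$ and $Z$ is a fresh standard normal variable. OneMax and LeadingOnes are defined on $\{0,1\}^N$, with $m=N$.

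### 2.2 EAs for stochastic problems

**Resampling.** Averaging $O(\sigma^2\log t)$ samples per individual reproduces a noiseless run of length $t$ [1]. This gives $O(\sigma^2N^2\log N)$ evaluations on LeadingOnes. LUCIE chooses its sample sizes adaptively, using the LUCB bandit algorithm [8].

**Populations.** Populations help against moderate noise [7]. However, Friedrich et al. [6, Corollary 6] prove that the $(\mu+1)$ EA with fresh evaluations needs superpolynomial time on OneMax when $\sigma^2\ge N^3$, for every polynomial $\mu$. They contrast this with an algorithm based on recombination. Dang and Lehre [3] obtain polynomial time for a non-elitist EA, with a population of order $\sigma^2\log N$ and a mutation rate lowered to order $1/(\sigma N)$. Lehre and Qin [11] sharpen that analysis.

**Stored evaluations.** Accumulating samples over a lifetime is an established heuristic [5, 13]. Liu et al. [12] observe its benefit for a hill climber on Gaussian OneMax and leave its analysis open. Zhou and Spall [16] study the convergence of blind random search with running averages. Antipov and Doerr [2] analyze a $(1+1)$ EA that keeps its first evaluation, under prior noise. We know of no runtime analysis of a population ranked by lifetime averages.

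**Techniques.** We use fitness levels with a takeover phase, as in [15], and a reproductive-rate argument, as in [10]. Using a heat kernel to bound all control strategies at once is in the spirit of Tang and Tsai's solution of Aldous's "up the river" problem [14].

## 3 THE LAE ALGORITHM

Let $f_i$ be the true fitness of individual $i$. Let $\hat f_i^g$ be the mean of the $u_i^g$ samples it has received up to and including generation $g$.

**Algorithm 1: LAE**

```
High^0 <- mu initial individuals, without samples
for g = 1, 2, ... do
    Create lambda offspring independently, each by mutating
        a uniformly chosen member of High^(g-1)
    Ind^g <- High^(g-1) together with the offspring
    Evaluate every member of Ind^g once
    High^g <- the mu members of Ind^g with largest lifetime mean
end
```

An offspring starts without samples, even if it is a copy. A generation costs $\mu+\lambda$ evaluations, as in the usual EA with re-evaluation. We write $T$ for the first generation in which $\mathrm{Ind}^g$ contains an optimum, and $b_i$ for the birth generation of $i$. Initial individuals have $b_i=1$.

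For the analysis, each individual receives an infinite noise sequence at birth, so $\hat f_i^g$ remains defined after its removal. For $j\ge1$:

- Individual $i$ is **$j$-safe at $g$** if $f_i\ge j$ and $\hat f_i^{g'}\ge j-\frac12$ for all $g'\ge g$.
- It is a **$j$-founder** if it is $j$-safe at $b_i$.
- Generation $g$ is **$j$-clean** if all members of $\mathrm{High}^g$ have $\hat f_i^g\ge j-\frac12$.

Let $J^g$ be the largest $j$ for which a $j$-founder has been born by generation $g$, or $0$ if there is none. Let $A^g$ count the members of $\mathrm{High}^g$ that are $J^g$-safe at $g$, with $A^g=\mu$ if $J^g=0$. Let $R^g$ count the $J^g$-founders born at $g$.

## 4 THEORETICAL ANALYSIS

### 4.1 Correctness and Sample Complexity

An offspring of fitness at least $j$ is a $j$-founder with probability at least $1/(16\sigma)$, by Lemma A.1. The first result says that a level reached by a founder is not lost.

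**Theorem 4.1 (Correctness).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, let $G\ge1$ be an integer, and suppose*
$$\mu\ge C\sigma\big(\lambda+\ln(4mG/\delta)\big).$$
*For any $f$, mutation operator and initial population, with probability at least $1-\delta$, every $g\le G$ satisfies:*

1. *$A^g\ge1$;*
2. *if $J^g=J^{g-1}\ge1$, then $A^g\ge\min\{\mu/2,\ A^{g-1}+R^g\}$.*

For $j<m$, let $s_j$ be the infimum, over non-optimal $x$ with $f(x)\ge j$, of the probability that mutating $x$ gives fitness at least $j+1$. (Put $s_j=1$ if there is no such $x$.) Let $p_0$ be the infimum over $x$ of the probability that mutation does not decrease $f(x)$. Define
$$G_0=\sum_{j=0}^{m-1}\min\left\{1+\frac{16\sigma\mu}{\lambda s_j},\ \ \mu+\frac{16\sigma\mu\ln(e\mu)}{\lambda p_0}+\frac{32\sigma}{\lambda s_j}\right\}.$$

**Theorem 4.2 (Runtime).** *If $\mu\ge2C\sigma(\lambda+\ln(5G_0/\delta))$, there is an event $E$ of probability at least $1-\delta$ such that $\mathbb E[T\mathbf 1_E]\le G_0$.*

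### 4.2 Stochastic OneMax and LeadingOnes

**Corollary 4.3.** *Use standard bit mutation with rate $1/N$, where $N\ge2$. Let $\ell=\lceil\ln(\sigma N)\rceil$ and $\mu=\lceil C'\sigma\ell\rceil$, for a large absolute constant $C'$. On an event of probability at least $1-1/N$, the expected number of evaluations is:*

- *polynomial in $\sigma$ and $N$ on both problems, if $\lambda=1$;*
- *$O(\sigma^3N\ell^2)$ on OneMax and $O(\sigma^2N^2+\sigma^3N\ell^2)$ on LeadingOnes, if $\lambda=\ell$.*

Thus the failure proved in [6] disappears when each individual stores a running mean. Neither recombination nor a reduced mutation rate is needed, and the population is about the square root of that in [3].

On LeadingOnes with $\sigma\le N/\ln^2N$, the bound is $O(\sigma^2N^2)$, a logarithmic factor below the resampling guarantee. On OneMax it exceeds the resampling guarantee by a factor of about $\sigma$.

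### 4.3 Small Populations

Let $\mathcal M_\chi$ flip each bit with probability $\chi/N$, conditioned on flipping at least one bit.

**Theorem 4.4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Run LAE on OneMax with $\mathcal M_\chi$, $\chi\ge1$, from uniformly random individuals. Let $L$ be an integer with $L\ge\max\{\chi,1+\log_2\mu\}$ and $N\ge16L^3$. If*
$$1\le\frac\mu\lambda\le\frac{c\,\min\{\sigma,\ e^\chi\sqrt N\}}{L^5},$$
*then $\mathbb P(T\le G)\le10\mu GLe^{-L}$ for every $G\ge1$.*

**Corollary 4.5 (Threshold).** *In this setting, let $\sigma=N^a$ for a constant $a>0$, let $\chi=O(\ln N)$, and assume $\sigma\le e^\chi\sqrt N$. Let $\lambda\le\mu$ be polynomially bounded. For a sufficiently large constant $C''$, with probability $1-o(1)$:*

- *$T$ is polynomial if $\mu/\lambda\ge C''\sigma\ln N$;*
- *$T$ is superpolynomial if $\mu/\lambda\le\sigma/\ln^6N$.*

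The choice $\chi=1$ covers noise variances up to $N$, and $\chi=\ln\sigma$ covers every $a$. In particular, the exponent of $\sigma$ in the hypothesis of Theorem 4.2 cannot be lowered.

## 5 CONCLUSION

Sample inheritance is by itself a provable remedy for Gaussian noise. The number of evaluations per offspring that it needs is governed by the standard deviation of the noise rather than its variance.

Three limits remain. The lower bound is not proved for standard mutation at rate $1/N$ with copies allowed. The key inequality uses the Gaussian kernel. Finally, our results concern uniform sampling, so they do not cover LUCIE's own sampling strategy under a budget cap.

## APPENDIX

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z_{i,g}$ for the noise of $i$ in generation $g$. We use two filtrations.

- $\mathcal F_g$ contains the actual history up to the creation of $\mathrm{Ind}^g$, before its evaluation.
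- $\mathcal G$ reveals individuals in order of creation, first the genotype and then the entire noise sequence. Its state once $\mathrm{Ind}^g$ has been revealed is $\mathcal G_g$. It determines $\mathrm{High}^g$, $J^g$ and $A^g$.

Each new noise sequence is independent of everything revealed before it.

### A Random walks

**Lemma A.1.** *Let $X_n$ be a random walk with $\mathcal N(d,1)$ steps.*

*(a) If $d>0$ and $X_0=x\ge0$, it ever becomes negative with probability at most $e^{-2dx}$. From $X_0=0$, it never does with probability at least $\min\{1,d\}/8$.*

*(b) If $h\ge1$ is an integer, $d\ge-2/\sqrt h$ and $X_0=0$, then $X_1,\dots,X_{2h}>0$ with probability at least $c_0/\sqrt h$, where $c_0=e^{-8}/3$.*

*Proof.* (a) Apply the maximal inequality to the martingale $e^{-2dX_n}$. Requiring $X_1\ge1$ then gives the lower bound $\Phi(-1)(1-e^{-2d})\ge\min\{1,d\}/8$.

(b) By monotonicity take $d=-2/\sqrt h$. Put $n=2h$ and call the event $B$. We use two classical facts for $d=0$ [4]. Sparre Andersen's formula gives $\mathbb P_0(B)=\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Spitzer's formula gives $\mathbb E_0|X_\nu|=1/\sqrt2$, where $\nu\ge1$ is the first time the walk is non-positive.

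Optional stopping yields $\mathbb E_0[X_n\mathbf 1_B]\le1/\sqrt2$, so $\mathbb E_0[X_n\mid B]\le2\sqrt h$. By a change of measure and Jensen's inequality,
$$\mathbb P_d(B)=\mathbb E_0\big[e^{dX_n-nd^2/2}\mathbf 1_B\big]\ge e^{-8}\,\mathbb P_0(B).\qquad\square$$

### B The replacement inequality

Fix $j\in\{1,\dots,m\}$ and set
$$\eta=\frac1{2\sigma},\qquad d_i=\frac{f_i-j+1/2}{\sigma},\qquad S_i^g=\sum_{g'=b_i}^g(d_i+Z_{i,g'}).$$
Then $S_i^g\ge0$ if and only if $\hat f_i^g\ge j-\frac12$. Call $i$ *low* if $f_i<j$. Let $e_i=\min\{1,d_i\}$ if $f_i>j$, and $e_i=0$ otherwise. Put $D_g=\sum_{b_i\le g}e_i$. For $a,\tau>0$, define
$$M_a(\tau)=\tau^{-1/2}\varphi(a\sqrt\tau)-a\Phi(-a\sqrt\tau).$$
This is positive by Mills' inequality, and
$$\partial_\tau M_a=-\tfrac12\tau^{-3/2}\varphi(a\sqrt\tau)<0,\qquad\partial_aM_a=-\Phi(-a\sqrt\tau)\in[-\tfrac12,0].\tag{1}$$

**Lemma B.1.** *There is an absolute constant $\kappa>0$ with the following property. Fix $1\le s\le t$ and $L>0$. Let $Y$ count the members of $\mathrm{High}^t$ with $b_i\ge s$, and let $Y^-$ count the low ones among them. With probability at least $1-e^{-L}$, if $t$ is $j$-clean then*
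$$M_\eta(t-s+\tfrac12)\,Y+\frac\eta2\,Y^-\le\frac{\lambda+L+D_t}{\kappa}.$$

*Proof.* **A test function maximized by newborns.** For $a\ne0$ and $a\le1$, let
$$q_a(x,\tau)=\tau^{-1/2}\varphi(z)-|a|\,\Phi(-\operatorname{sgn}(a)z),\qquad z=\frac{x+a\tau}{\sqrt\tau}.$$
This is the density of $\mathcal N(x+a\tau,\tau)$ at $0$, minus $|a|$ times the probability that this variable has the sign opposite to $a$. Hence
$$\mathbb E\,q_a(x+a+Z,\tau-1)=q_a(x,\tau)\qquad(\tau>1).\tag{2}$$
Differentiation gives $\partial_xq_a=-x\tau^{-3/2}\varphi(z)$, so
$$q_a(x,\tau)\le q_a(0,\tau)=M_{|a|}(\tau).\tag{3}$$
For $a>1$, put $q_a\equiv0$.

Choose $\kappa\in(0,\frac12]$ such that
$$\kappa\big[\sqrt2\varphi(\sqrt2y)+\Phi(-\sqrt2y)\big]\le\tfrac12\Phi(-y-\tfrac12)\qquad\text{for all }y\in\mathbb R.\tag{4}$$
This is possible because the ratio of the bracket to $\Phi(-y-\frac12)$ is continuous, and tends to $1$ at $-\infty$ and to $0$ at $+\infty$.

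**A supermartingale.** Let $a_i=\max\{d_i,-\eta\}$. Thus $a_i=-\eta$ for low individuals and $a_i=d_i\ge\eta$ for the others. Let
$$W_i^g=\sum_{g'=b_i}^g(a_i+Z_{i,g'})\ \ge\ S_i^g,\qquad W_i^{b_i-1}=0.$$
For $s\le g\le t$, put $\tau_g=t-g+\frac12$ and $y_g=1-\kappa M_\eta(\tau_g)$. Since $M_\eta(\tau_g)\le\sqrt2\varphi(0)<1$, we have $y_g\ge\frac12$. Give individual $i$ the factor
$$\pi_i^g=\begin{cases}1-\kappa\,q_{a_i}(W_i^{g-1},\tau_g)&\text{if }b_i\ge s,\\ y_s&\text{if }b_i<s.\end{cases}$$

By (1) and (3), every factor satisfies $\pi_i^g\ge y_g$. An individual born at $g$ satisfies
$$\pi_i^g\le y_g+\kappa e_i\le y_g\exp(e_i).$$
Indeed, $\pi_i^g=y_g$ if $f_i\le j$. Otherwise, use (1) when $a_i\le1$, and $M_\eta(\tau_g)<1$ when $a_i>1$.

Define
$$\Pi_g=\exp(-D_g)\prod_{i\in\mathrm{Ind}^g}\frac{\pi_i^g}{y_s}.$$
Then $\Pi_s\le1$. For $g<t$, equation (2) and independence give
$$\mathbb E\Big[\prod_{i\in\mathrm{Ind}^g}\pi_i^{g+1}\ \Big|\ \mathcal F_g\Big]=\prod_{i\in\mathrm{Ind}^g}\pi_i^g.$$
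Passing to $\mathrm{Ind}^{g+1}$ removes $\lambda$ factors, each at least $y_{g+1}$. It inserts $\lambda$ factors, each at most $y_{g+1}\exp(e_i)$, and the terms $\exp(e_i)$ are cancelled by the increase of $D$. So $\Pi_g$ is a supermartingale, whichever individuals are removed.

**The last evaluation.** For $i\in\mathrm{Ind}^t$ with $b_i\ge s$, let
$$F_i=\begin{cases}1/2&\text{if }W_i^t<0,\\1+\kappa\eta&\text{if }W_i^t\ge0\text{ and }i\text{ is low},\\1&\text{otherwise.}\end{cases}$$
We claim that $\mathbb E[F_i\mid\mathcal F_t]\le\pi_i^t$. This is clear if $a_i>1$. Otherwise put $y=W_i^{t-1}+a_i/2$ and
$$p=\mathbb P(W_i^t<0\mid\mathcal F_t)=\Phi(-y-a_i/2)\ge\Phi(-y-\tfrac12).$$
Write $q=q_{a_i}(W_i^{t-1},\frac12)$, for which $z=\sqrt2y$.

- If $i$ is not low, (4) gives $\kappa q\le p/2$. Hence $\mathbb E[F_i\mid\mathcal F_t]=1-p/2\le\pi_i^t$.
- If $i$ is low, then $q+\eta=\sqrt2\varphi(z)+\eta\Phi(-z)$, and (4) gives $\kappa(q+\eta)\le p/2$. Hence $\mathbb E[F_i\mid\mathcal F_t]\le1+\kappa\eta-p/2\le\pi_i^t$.

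By conditional independence,
$$\Pi_*=\exp(-D_t)\prod_{i\in\mathrm{Ind}^t,\ b_i\ge s}\frac{F_i}{y_s}$$
has expectation at most $1$. So $\Pi_*\le e^L$ with probability at least $1-e^{-L}$.

If $t$ is $j$-clean, all members of $\mathrm{High}^t$ have $W_i^t\ge0$, and only $\lambda$ other individuals can appear in the product. Therefore
$$\Pi_*\ge\exp(-D_t)\,2^{-\lambda}\,y_s^{-Y}(1+\kappa\eta)^{Y^-}.$$
Take logarithms, using $-\ln y_s\ge\kappa M_\eta(\tau_s)$ and $\ln(1+\kappa\eta)\ge\kappa\eta/2$. $\square$

### C Proof of Theorem 4.1

Let $L=\ln(4mG/\delta)$ and $v=\lceil16\sigma^2\rceil$. For each $j\in\{1,\dots,m\}$ we require three kinds of events. Each event fails with probability at most $e^{-L}$.

**(a)** *For each $t\le G$, Lemma B.1 holds with $s=1$ and with $s=\max\{1,t-v+1\}$.*

**(b)** *Whenever $D_t\ge24L$, a $(j+1)$-founder has been born by generation $t$.*

To see this, consider an individual with $f_i>j$. Relative to $j+\frac12$, its walk has drift $d_i-2\eta\ge d_i/3$. By Lemma A.1(a), it is a $(j+1)$-founder with conditional probability at least $e_i/24$. Thus $\exp(\sum e_i/24)\,\mathbf 1\{\text{no such founder yet}\}$, updated at each birth, is a $\mathcal G$-supermartingale. The maximal inequality gives the bound.

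**(c)** *For each $t$ with $v<t\le G$, at most $\mu/4$ members of $\mathrm{High}^{t-v}$ have $f_i\ge j$ and $S_i^t\ge0$ without being $j$-safe at $t$.*

To see this, condition on $\mathcal F_{t-v+1}$. The future walks of these members are independent, and each $S_i^t$ has density at most $(2\pi v)^{-1/2}$. By Lemma A.1(a), each member has the stated property with probability at most
$$(2\pi v)^{-1/2}\int_0^\infty e^{-2\eta x}\,dx=\frac{\sigma}{\sqrt{2\pi v}}<0.1.$$
Hoeffding's inequality bounds the failure probability by $e^{-0.045\mu}$, which is at most $e^{-L}$ for large $C$.

There are at most $4mG$ events, so all hold with probability at least $1-\delta$. Assume that they do. Let $t\le G$ and $j=J^t\ge1$.

**Suppose $t$ is $j$-clean.** No $(j+1)$-founder has been born, so $D_t<24L$ by (b). With $s=1$, (a) shows that $\mathrm{High}^t$ has at most $4\sigma(\lambda+25L)/\kappa$ low members.

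For the second choice of $s$, we have $t-s+\frac12\le17\sigma^2$. Moreover $M_\eta(17\sigma^2)=c_1/\sigma$ for an absolute constant $c_1>0$. So at most $\sigma(\lambda+25L)/(\kappa c_1)$ members were born in generation $s$ or later.

For large $C$, both counts are at most $\mu/8$. In particular $s>1$, so $t>v$. At least $3\mu/4$ members of $\mathrm{High}^t$ therefore belong to $\mathrm{High}^{t-v}$ and have $f_i\ge j$ and $S_i^t\ge0$. By (c), $A^t\ge\mu/2$.

**Suppose $t$ is not $j$-clean.** Some survivor has mean below $j-\frac12$, so no individual with mean at least $j-\frac12$ is removed. All $j$-safe members of $\mathrm{High}^{t-1}$ and all newborn $j$-founders survive. Hence $A^t\ge A^{t-1}+R^t$ if $J^{t-1}=j$, and $A^t\ge R^t\ge1$ if $J^{t-1}<j$.

Both assertions follow by induction on $t$. $\square$

### D Proofs of Theorem 4.2 and Corollary 4.3

Let $\zeta$ be the first generation at which an assertion of Theorem 4.1 fails. It is a $\mathcal G$-stopping time. For each $j<m$, put $k_j=1$ if the first term attains the minimum in $G_0$, and $k_j=\lceil\mu/2\rceil$ otherwise. Before $\min\{T,\zeta\}$, the *stage*
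$$\big(J^g,\ \min\{A^g,k_{J^g}\}\big)$$
never decreases in lexicographic order.

Consider stage $(j,n)$. By Lemma A.1(a), each offspring independently has the following chance of ending it.

- If $n<k_j$, it is a $j$-founder with probability at least $x=np_0/(16\sigma\mu)$.
- If $n=k_j$, it is a $(j+1)$-founder with probability at least $x=k_js_j/(16\sigma\mu)$.

Such a birth raises the stage, unless $T$ or $\zeta$ occurs. The expected duration of the stage is thus at most
$$\frac1{1-(1-x)^\lambda}\le1+\frac1{\lambda x}.$$
Summing over $n$ and $j$ gives $\mathbb E\min\{T,\zeta\}\le G_0$.

Take $G=\lceil2G_0/\delta\rceil$. Since $m\le G_0$, we have $\ln(8mG/\delta)\le2\ln(5G_0/\delta)$. So Theorem 4.1 applies with $\delta/2$ in place of $\delta$. For $E=\{T\le\zeta\}$,
$$\mathbb P(E^c)\le\mathbb P(\zeta\le G)+\mathbb P(\min\{T,\zeta\}>G)\le\delta.$$
This proves Theorem 4.2.

For Corollary 4.3, we have $p_0\ge1/4$. Also $s_j\ge(N-j)/(4N)$ on OneMax and $s_j\ge1/(4N)$ on LeadingOnes. For either choice of $\lambda$, $\ln(5NG_0)=O(\ell+\ln C')$, so the hypothesis holds with $\delta=1/N$ once $C'$ is large. In both cases $G_0$ is polynomial. For $\lambda=\ell$, the second term of each minimum gives
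$$(\mu+\lambda)G_0=O\Big(\sigma^3N\ell^2+\sigma^2\sum_j1/s_j\Big).\qquad\square$$

### E Proofs of Theorem 4.4 and Corollary 4.5

Let $n_i=N-f_i$, and call $i$ *near* if $n_i\le L$. Set
$$r=\mu/\lambda,\qquad K=16/c_0,\qquad h=\lceil(KrL)^2\rceil,\qquad\varepsilon=h^{-1/2},\qquad c=1/(384K^2).$$
Then $\sqrt h\le2KrL$, and the hypothesis on $r$ gives $5L^2/\sigma\le\varepsilon$.

**Lemma E.1.** *Conditionally on the history up to the creation of a near individual $i$, it is available as a parent in more than $U=3Lh$ generations with probability at most $(L+1)e^{-L}$.*

*Proof.* For any individual $k$, let
$$V_k^g=\frac{u_k^g(\hat f_k^g-N-\sigma\varepsilon)}{\sigma}.$$
This is a Gaussian walk with drift $-\varepsilon-n_k/\sigma$. Apply the maximal inequality to the martingale $\exp(\varepsilon\sum Z_{i,g}-u_i^g\varepsilon^2/2)$. It shows that, except with probability $e^{-L}$, we have $V_i^g<0$ whenever $u_i^g\ge2Lh$.

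After the first $2Lh$ generations of $i$, take consecutive blocks $I_1,\dots,I_L$ of $h$ generations each. Let $B$ be the event that the preceding property holds and that $i$ survives through $I_L$. On $B$, no individual with $V>0$ is removed during these blocks, since it outranks $i$.

Put $P_0=\{i\}$. Let $P_n$ consist of the offspring born in $I_n$ that

- have a parent in $P_{n-1}$,
- differ from that parent in at most $4L$ bits, and
- have $V>0$ after each of their first $2h$ evaluations.

On $B$, all members of $P_{n-1}$ are available as parents throughout $I_n$, and $P_L$ survives to the end of $I_L$.

The operator $\mathcal M_\chi$ flips at most $2\chi$ bits on average, so it flips at most $4L$ bits with probability at least $1/2$. Offspring meeting the first two conditions have at most $5L^2$ zero bits, so their drift is at least $-2\varepsilon$. By Lemma A.1(b), while $P_{n-1}$ is available, each birth in $I_n$ joins $P_n$ with $\mathcal G$-conditional probability at least $|P_{n-1}|c_0\varepsilon/(2\mu)$.

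Over the $\lambda h$ births of the block, these lower bounds sum to
$$|P_{n-1}|\,\frac{c_0\sqrt h}{2r}\ge8L\,|P_{n-1}|.$$
Count every birth as a success once availability fails, and apply Chernoff's bound. The probability that a nonempty $P_{n-1}$ stays available and $|P_n|<2|P_{n-1}|$ is at most $e^{-L}$.

Outside these $L$ exceptional events, $B$ implies $|P_L|\ge2^L>\mu$, which is impossible. $\square$

**Mutation.** Let $\beta=\sqrt{L/N}\le1/(4L)$ and $p=\chi/N\le1/2$. Suppose a parent has $n$ zero bits and its child has $n'$. Under *unconditioned* mutation,
$$\psi(n):=\mathbb E\beta^{n'}=\big(p+(1-p)\beta\big)^n\,(1-p+p\beta)^{N-n}.$$
This decreases in $n$. For $n\le L$, using $p/(1-p)\le2\chi/N$,
$$\psi(n)\le\beta^n(1-p)^Ne^{4\chi\beta},\qquad\text{where }4\chi\beta\le1.$$
The outcome with no flip contributes $\beta^n(1-p)^N$, and at least one bit flips with probability above $1/2$. So under $\mathcal M_\chi$,
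$$\mathbb E\beta^{n'}\le\rho\beta^n\quad(n\le L),\qquad\mathbb E\beta^{n'}\le2\beta^L\quad(n>L),$$
where $\rho=16\chi\beta e^{-\chi}$. Our choice of $c$ gives
$$\frac{U\rho}r\le\frac{192K^2\,rL^{9/2}}{e^\chi\sqrt N}\le\frac12.$$

**Counting descendants.** Let $\xi$ be the first generation in which a near individual is available as a parent for the $(U+1)$-th time. The event $\{g<\xi\}$ is determined before the offspring of generation $g$ are created. At most $2\mu G$ individuals are born by generation $G$, so Lemma E.1 gives
$$\mathbb P(\xi\le G)\le2\mu G(L+1)e^{-L}.$$

Let $Q$ be the expected sum of $\beta^{n_i}$ over near individuals that are initial or are created in a generation $g\le G$ with $g<\xi$. Initial individuals contribute at most $\mu((1+\beta)/2)^N\le\mu e^{-L}$. Before $\xi$, each near individual is available at most $U$ times, and has $1/r$ offspring on average each time. Therefore
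$$Q\le\mu e^{-L}+2\lambda G\beta^L+\frac{U\rho}r\,Q.$$
Since $Q$ is finite and $\beta\le1/e$, this gives $Q\le6\mu Ge^{-L}$. An optimum has weight $1$, so
$$\mathbb P(T\le G)\le\mathbb P(\xi\le G)+Q\le10\mu GLe^{-L}.$$
This proves Theorem 4.4.

For Corollary 4.5, the lower bound follows by taking $L=\lceil(\ln N)^{1.1}\rceil$. For the upper bound, flipping exactly one zero bit gives $s_j\ge e^{-2\chi}/N$. The first term of each minimum then makes $G_0$ polynomial. Apply Theorem 4.2 with $\delta=1/N$, followed by Markov's inequality. $\square$
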